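\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bfA}{{\mathbf A}}
\newcommand{\bfX}{{\mathbf X}}
\newcommand{\bfY}{{\mathbf Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\qed}{\hfill$\Box$\medskip}

\title{On the critical length for universal classification of sources with vanishing memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two sequences of length $N$ are drawn from unknown stationary sources. A classifier has to tell identical sources from sources whose divergence rate is at least $\Delta$. We determine the length that this requires, source by source, under any summable bound on the influence of the past beyond each context.

Let $K(\Delta)$ be the least number of variable-length contexts for which this bound has mean square at most $\Delta$. The critical length is $N_0=\sqrt{K(\Delta)}/\Delta$. Up to a constant factor in $\Delta$, every classifier fails below $N_0^{1-\eps}$, and a variable-length (VL) classifier that knows neither source succeeds above $N_0^{1+\eps}$.

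The classifier is built from a lossless code. With the Lempel--Ziv code it has no parameters, and it attains the optimal exponent for all submultiplicative bounds at once. Fixed-length (FL) classifiers, which look at coincidences among words of one length, do not. For a Markov source and geometrically fading memory they attain that exponent only if the source is uniform and memoryless. In other examples they need almost the square of the critical length.

Under Ziv's positivity and mixing conditions alone, the critical length is $2^{\Theta(1/\Delta)}$, and the same VL classifier attains it.

\medskip
\noindent{\bf Index terms:} universal classification, universal data compression, context trees, two-sample testing.
\end{abstract}

\section{Introduction, notations and definitions}

A {\bf classifier} is shown two independent sequences $\bfX$ and $\bfY$ of length $N$, emitted by stationary sources $P$ and $Q$. It answers $0$ (``the same source'') or $1$ (``different sources''). Continuing the work of Wyner and Ziv [2], Ziv [1] raised two questions about finite $N$. Is there a critical length below which all classifiers fail and above which a universal one succeeds? Is it better to examine words of many lengths than words of one length? His answers concern divergences of finite order, and rest on a special family of sources that repeat codewords. Here both questions are answered for the divergence rate, and for each source separately.

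The alphabet is $\bfA=\{0,\dots,A-1\}$, $A\ge2$. We write $P(w)$ for the probability of a word $w$, $|w|$ for its length, and $P^n$ for the law of $n$ consecutive letters. Logarithms are to base 2. Positive constants $c,C$ may depend on the class of sources and, when $P$ is fixed, on $P$. They never depend on $N$ or $\Delta$.

Following [1], let $M=M_{k_0,\beta,\delta}$ be the class of stationary sources with two properties.
\begin{itemize}
\item[A)] {\it Positive transitions.} Given all the other coordinates, each letter has conditional probability at least $\delta>0$.
\item[B)] {\it Mixing.} If $E\in\sigma(X_{-\infty}^0)$ and $F\in\sigma(X_{k_0}^\infty)$, then
$$\beta^{-1}P(E)P(F)\le P(E\cap F)\le\beta P(E)P(F).$$
\end{itemize}
The third condition of [1] is not needed. By A), leaving at most $k_0$ letters unspecified changes a probability by a factor of at most $\delta^{-k_0}$. Hence, with $\kappa=\beta\delta^{-k_0}$,
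\begin{equation}\label{qb}
\kappa^{-1}\le\frac{P(uw)}{P(u)P(w)}\le\kappa,
\qquad \delta^{|w|}\le P(w)\le(1-\delta)^{|w|}.
\end{equation}

These conditions do not say which contexts carry the memory. A {\bf profile} is a function $v\ge0$ on words, positive on the empty word, such that
$$
v(aw)\le v(w)\quad(a\in\bfA),\qquad
\sum_{n\ge0}v_n<\infty,\quad\text{where } v_n=\max_{|w|=n}v(w).
$$
Let $M(v,\delta_0)$ be the class of stationary sources whose transition function $g(a|x)$, the probability of the letter $a$ after the infinite past $x$, satisfies
\begin{equation}\label{prof}
g\ge\delta_0,\qquad |g(a|x)-g(a|x')|\le v(w)
\quad\text{if $x$ and $x'$ both end in $w$.}
\end{equation}
These are the chains with complete connections of Doeblin and Fortet [5]. Each such class lies in some class $M$ (Lemma 1).

A profile is {\bf submultiplicative} if $v(uw)\le Cv(u)v(w)$. Examples are $c_0\theta^{|w|}$, the products $c_0\prod_i\theta_{w_i}$ with $0<\theta_a<1$, and the Birkhoff contraction coefficient of the matrix product associated with $w$ in a strictly positive hidden Markov source.

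In every statement about a profile we fix $v$, $\delta_0>0$ and a source $P\in M(v/2,2\delta_0)$, and we let $Q$ range over $M(v):=M(v,\delta_0)$. The factors 2 keep $P$ away from the boundary of the class.

\section{The fidelity function and the critical length}

The fidelity function is the divergence rate $D(Q\|P)=\lim_n\frac1nD(Q^n\|P^n)$. By (\ref{qb}), $D(Q^n\|P^n)$ is additive in $n$ up to $2\log\kappa$. Thus the limit exists on $M$, and
\begin{equation}\label{add}
|D(Q^n\|P^n)-nD(Q\|P)|\le2\log\kappa .
\end{equation}
The classification error of $f$ at $P$, over a class $\hat M$, is
$$
\lambda_N(f,P,\hat M,\Delta)=\Pr\nolimits_{P,P}[f=1]
+\sup_{Q\in\hat M:\,D(Q\|P)\ge\Delta}\Pr\nolimits_{P,Q}[f=0].
$$
A blind guess gives $\lambda_N=1$.

A {\bf context set} is a finite set $S$ of words such that every past ends in exactly one of them. Put $\phi(w)=P(w)v(w)^2$, and define
\begin{equation}\label{crit}
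K(\Delta)=\min\Big\{|S|:\ \sum_{s\in S}\phi(s)\le\Delta\Big\},
\qquad N_0(\Delta)=\frac{\sqrt{K(\Delta)}}{\Delta},
\end{equation}
where the minimum is over context sets. For a submultiplicative profile let
\begin{equation}\label{expo}
t=\inf\Big\{q>0:\ \sum_w\phi(w)^q<\infty\Big\},
\qquad \nu=\frac{2-t}{2-2t}.
\end{equation}
Then $N_0(\Delta)=\Delta^{-\nu+o(1)}$ (Lemma 3). For instance, if $P$ is memoryless and $v(w)=c_0\prod_i\theta_{w_i}$, then $t$ solves $\sum_a(P(a)\theta_a^2)^t=1$.

A {\bf code} is a function $L$ from words to $[0,\infty]$ with $\sum_w2^{-L(w)}\le1$. It defines a variable-length divergence
\begin{equation}\label{vl}
D_L(P,Q)=\sum_w2^{-L(w)/2}h(w),\qquad
h(w)=\big(\sqrt{P(w)}-\sqrt{Q(w)}\big)^2 .
\end{equation}
Extend a positive function $r$ on $\bfA^k$ to all words by multiplying its values over the consecutive complete pieces of length $k$. Call $L$ {\bf universal} if, for every $k$, every such $r$ with total mass at most 1 on $\bfA^k$, and every $\gamma>0$,
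\begin{equation}\label{univ}
\sup_w\,\big[L(w)+\log r(w)-\gamma|w|\big]<\infty .
\end{equation}
A mixture over all lengths and all rational $r$ is universal. So is the Lempel--Ziv code preceded by a description of $|w|$, since it competes uniformly with every finite-state encoder [4].

The results are as follows.
\begin{itemize}
\item Every code $L$ yields a VL classifier that separates any two sources of $M$ once $N\ge D_L(P,Q)^{-1-o(1)}$ (Theorem 3).
\item For every profile and every $P$, the critical length is $N_0(\Delta)$. With a universal code, a single classifier attains the exponent $\nu$ for all $P$ and all submultiplicative $v$ (Theorems 1(a) and 4(a),(b)).
\item For a Markov source and a product profile, FL classifiers need an exponent strictly larger than $\nu$, outside a degenerate case (Theorem 2).
\item Over the whole class $M$, the critical length is $2^{\Theta(1/\Delta)}$ (Theorems 1(b) and 4(c)).
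\end{itemize}

The cross-parsing classifier of Ziv and Merhav [3], the compression tests of [7] and the weighted sums of word frequencies of [8] were proved consistent, which does not determine the length they need. Finite-length bounds are known for identity testing of Markov chains on a given state space [9], and [10] gives a birthday lower bound for sources of a given order.

For independent samples, the closest result is the local testing rate of Balakrishnan and Wasserman [11] for a known Lipschitz density, which also uses an uneven partition. When both distributions are unknown, $K$ cells can require order $K^{2/3}$ samples [12]. The square root in (\ref{crit}) is possible because (\ref{qb}) lets us estimate, roughly, the probability of a word that has never been seen. Our statistic is a weighted relative of the quadratic tests in [12], [13], and our converse uses the random-sign method of Ingster [14].

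\section{Statement of results}

We begin with the converse. It applies even to classifiers that know $P$, the class and $\Delta$.

\begin{theorem}
Let $\Delta\to0$.

(a) There is a constant $C$ such that, with $N_1=N_0(C\Delta)$,
$$
N\le N_1/\log^3N_1\quad\Longrightarrow\quad
\inf_f\lambda_N(f,P,M(v),\Delta)\to1 .
$$

(b) Let $k_0\ge1$, $\beta>1$, $\delta<1/A$, and let $P$ be uniform and memoryless. There is $c>0$ such that $N\le2^{c/\Delta}$ implies $\inf_f\lambda_N(f,P,M,\Delta)\to1$.
\end{theorem}

Two lemmas are needed. The first is classical (see [5], [6]).

\begin{lemma}
A transition function satisfying (\ref{prof}) belongs to exactly one stationary source $Q$. The following hold uniformly over $M(v)$.

(i) $C^{-1}\le Q(u|x)/Q(u)\le C$ for all words $u$ and pasts $x$, and $Q$ lies in a fixed class $M$ with $k_0=1$.

(ii) Given any past, the law of $X_{m+1}^\infty$ tends to the stationary law in total variation as $m\to\infty$, uniformly in the past.

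(iii) $D(Q\|P)$ is within constant factors of $E_Q\sum_a(g_Q(a|x)-g_P(a|x))^2$.
\end{lemma}

\paragraph{Proof:}
A stationary source exists by compactness, since $g$ is continuous. For any two pasts,
$$Q(u|x)/Q(u|x')\le C:=\prod_{j\ge0}(1+v_j/\delta_0).$$
This gives the inequality in (i), and B). It also gives $Q(au|x)\ge(\delta_0/C)\sum_bQ(bu|x)$, which is A) in the limit $|u|\to\infty$.

Run the source from two pasts, coupling maximally at each step. If the last $j$ letters agree, the next ones differ with probability at most $d_j=\min(1-A\delta_0,Av_j)$. At the start, and after each disagreement, the two runs therefore agree forever with probability at least $p=\prod_j(1-d_j)>0$. A disagreement after time $k(J+1)$ has probability at most $(1-p)^k+k\sum_{j\ge J}d_j$. This proves (ii) and uniqueness.

By (i) and the chain rule, $D(Q\|P)=E_QD(g_Q(\cdot|x)\|g_P(\cdot|x))$. Now (iii) follows from $g_P\ge\delta_0$.
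\qed

Put $\eta(0)=1$, $\eta(1)=-1$, and $\eta(a)=0$ otherwise. Let $P\in M$ have a transition function $g\ge2\delta_0$. Let $S$ be a set of words of length at most $n$, none a suffix of another, with amplitudes $0\le\mu_s\le\delta_0$. For $\sigma\in\{\pm1\}^S$ define
\begin{equation}\label{pert}
g_\sigma(a|x)=g(a|x)+\sigma_s\mu_s\eta(a)\quad\text{if $x$ ends in }s\in S,
\end{equation}
and $g_\sigma=g$ on the other pasts.

\begin{lemma}
Let $\bar Q$ be the law of $X_{-\infty}^N$ when $X_{-\infty}^0$ is drawn from $P$ and the next $N$ letters are drawn from $g_\sigma$, with independent uniform signs. If $n\ge\log N$, then
$$
D\big(P_{X_{-\infty}^N}\,\|\,\bar Q\big)\le Cn\big(\Xi+\sqrt{n\Xi}\big)+C/N,
\qquad \Xi=N^2\sum_{s\in S}P(s)^2\mu_s^4 .
$$
\end{lemma}

\paragraph{Proof:}
Let $\zeta_1,\zeta_2,\dots$ be the values of $\eta(X_i)/g(X_i|X_{-\infty}^{i-1})$ at the successive times $i\ge1$ at which the past ends in $s$. The likelihood factors over $S$. After $j$ visits to $s$, the posterior mean of $\sigma_s$ is therefore
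$$m_{s,j}=\tanh\sum_{l\le j}\operatorname{artanh}(\mu_s\zeta_l).$$
The next visit contributes at most $C\mu_s^2m_{s,j}^2$ to the chain rule for the divergence, where expectations are taken under $P$.

Under $P$, the $\zeta_l$ are bounded martingale differences. By Azuma's inequality and a union bound, $|\sum_{l\le j}\zeta_l|\le C\sqrt{jn}$ for all $s$ and all $j\le N$, except with probability $N^{-2}$. The exception contributes at most $C/N$. Outside it, since $|\mu_s\zeta_l|\le1/2$,
$$
m_{s,j}^2\le\min\big\{1,\ C(\mu_s\sqrt{jn}+\mu_s^2j)^2\big\}\le Cn\mu_s^2j .
$$
If $N_s$ is the number of visits to $s$, it remains to bound $\sum_s\mu_s^4E_P\binom{N_s}{2}$.

By (\ref{qb}), pairs of disjoint occurrences contribute at most $\kappa\Xi$. Two occurrences at a distance $d<|s|$ force $s$ to have period $d$. They have probability at most $\kappa P(s)P(u)$, where $u$ consists of the last $d$ letters of $s$. Such an $s$ is determined by $u$ and $|s|$. By Cauchy--Schwarz, the overlapping pairs contribute at most
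$$
\kappa\sum_{d\ge1}\sqrt\Xi\,\Big(n\sum_{|u|=d}P(u)^2\Big)^{1/2}
\le\kappa\sqrt{n\Xi}\sum_{d\ge1}(1-\delta)^{d/2}\le C\sqrt{n\Xi}.
$$
\qed

\paragraph{Proof of Theorem 1(a):}
Write $\Delta'=C\Delta$ and $K=K(\Delta')$, so that $K\ge2$ for small $\Delta$. A classifier may ignore letters, so take $N=\lfloor N_1/\log^3N_1\rfloor$. Since $N_1\le K/\Delta'\le N_1^2$, we can choose $n$ of order $\log N_1$ such that $n\ge\log(2N_1)$ and $\phi(w)\le\Delta'/K$ for $|w|\ge n$. Put
$$\tau=2An\Delta'/K,\qquad T=\{w:\phi(w)>\tau\}.$$
The set $T$ is closed under taking suffixes.

If $|T|\ge K/(2A)$, then $T$ contains at least $\Delta'/\tau$ words of one length. Let these form $S$, and put $y_s=\tau$. Otherwise, let $S$ consist of the words outside $T$ whose proper suffixes all lie in $T$. This is a context set with $1+(A-1)|T|<K$ words, so $\sum_S\phi>\Delta'$. Put $y_s=\phi(s)$. In both cases, after scaling down,
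$$y_s\le\min(\phi(s),\tau),\qquad\sum_{s\in S}y_s=\Delta'.$$

Use (\ref{pert}) with $\mu_s=c\sqrt{y_s/P(s)}$, where $c$ is so small that $\mu_s\le\min(v(s)/4,\delta_0)$. Consider two pasts that end in $w$. Either $w$ has a suffix in $S$ and they receive the same perturbation, or each receives one of size at most $v(w)/4$. Thus $g_\sigma$ defines a source $Q_\sigma\in M(v)$.

We claim that $\mu_s\le C/n$. If $|s|\le c'n$ with $c'$ small, then $P(s)\ge\sqrt{\Delta'/K}$, and $\mu_s^2\le2An\sqrt{\Delta'/K}\le n^{-2}$. If $|s|>c'n$, use the bound $v_j\le C/j$, which holds because $v_j$ is nonincreasing and summable. Lemma 1(i) now gives
$$Q_\sigma(s)\ge c(1-C/n)^nP(s)\ge cP(s).$$
By Lemma 1(iii), $D(Q_\sigma\|P)\ge c\sum_sP(s)\mu_s^2\ge c\Delta'$. The last constant does not depend on the ratio $\Delta'/\Delta$, so this ratio can be chosen to make $D(Q_\sigma\|P)\ge\Delta$.

Apply Lemma 2 with $2N$ letters. Here $\Xi\le4N^2\tau\Delta'\le Cn^{-5}$, so the divergence tends to zero. Discard all but the last $N$ letters. By Pinsker's inequality and Lemma 1(ii), the total variation distance between $P^N$ and the average of the $Q_\sigma^N$ tends to zero. The sequence $\bfX$ has the same law under both hypotheses, and the assertion follows.
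\qed

The next proof, and that of Theorem 2, use a synchronization device of Gilbert [15]. A {\bf marked word} has the form $0^m1u1^m$, where $u$ does not contain $0^m$. For given $m$ and $|u|$, two occurrences of marked words cannot overlap. Indeed, $0^m$ appears in a marked word only at its start, and its last letter is 1.

\paragraph{Proof of Theorem 1(b):}
Let $S$ be the set of marked words of length $n$, with $2n\le A^m<2An$. Then $\sum_SP(s)\ge A^{-2m-1}/2$. To improve this to order $1/n$, shorten the final run $1^m$ to a single 1, keeping the total length $n$. Occurrences still cannot overlap, and now
$$\sum_{s\in S}P(s)\ge A^{-m-2}(1-nA^{-m})\ge c/n .$$

Use (\ref{pert}) with a small constant amplitude $\mu$. Among any $n$ consecutive steps at most one is perturbed. The resulting Markov source $Q_\sigma$ of order $n$ therefore satisfies
$$Q_\sigma(u|x)/Q_\sigma(u|x')\le\beta_0:=(1+A\mu)/(1-A\mu).$$
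As in Lemma 1, it satisfies B) with $\beta_0$ and A) with $(1/A-\mu)/\beta_0$. Hence $Q_\sigma\in M$ if $\mu$ is small. Also $Q_\sigma(s)\ge(1-A\mu)P(s)$ on $S$, so $D(Q_\sigma\|P)\ge c/n$. Take $n=\lfloor c/\Delta\rfloor$ and $N=\lfloor2^{n/3}\rfloor$.

Lemma 2, with $\delta_0=1/(2A)$ and $2N$ letters, applies with $\Xi\le4N^2A^{-n}$. The chain forgets its past with probability at least $1/\beta_0$ in every $n$ steps. We conclude as in part (a).
\qed

We next evaluate the critical length for submultiplicative profiles. By (\ref{qb}), such a profile satisfies $\phi(uw)\le C_2\phi(u)\phi(w)$ for a constant $C_2$.

\begin{lemma}
If $v$ is submultiplicative, then $t<1$ and $K(\Delta)=\Delta^{-t/(1-t)+o(1)}$. Hence $N_0(\Delta)=\Delta^{-\nu+o(1)}$.
\end{lemma}

\paragraph{Proof:}
The sequence $v_n$ decays geometrically, and $\sum_{|w|=n}\phi(w)^q\le A^{n(1-q)}v_n^{2q}$ for $q<1$. So $t<1$.

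Let $t<q<1$. At most $C\tau^{-q}$ words have $\phi>\tau$. Extending contexts to the left until $\phi\le\tau$ gives a context set with at most $C\tau^{-q}$ words and $\sum\phi\le C\tau^{1-q}$. Thus $K(\Delta)\le C\Delta^{-q/(1-q)}$.

Let $0<q<t$, and let $S$ be a context set of nonempty words. Every word can be parsed from its right end into words of $S$ and one of finitely many remainders. If $\sum_S(C_2\phi)^q<1$, summing over these parsings gives $\sum_w\phi(w)^q<\infty$, which is impossible. By H\"older's inequality,
$$1\le\sum_S(C_2\phi)^q\le C_2^q\,|S|^{1-q}\Big(\sum_S\phi\Big)^q.$$
Thus $K(\Delta)\ge(C_2\Delta)^{-q/(1-q)}$ for small $\Delta$.
\qed

\subsection*{Fixed-length (FL) classifiers}

An FL classifier chooses a length $\ell$ and treats $\ell$-words as the letters of a new alphabet. Formally, it receives $N$ independent $\ell$-words from each source, and its decision depends only on which of these $2N$ words are equal. These are the symmetric tests of [13] on $\bfA^\ell$. They include empirical divergences, chi-square and collision tests, and rules based on recurrence times in the list of words.

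Independence models words cut out with guard spaces, and $N$ words are more than $N$ letters can supply. Overlapping windows are not part of the model, since their coincidences reveal matches of greater lengths. Both $\ell$ and the rule may depend on $P$, $v$, $N$ and $\Delta$.

Let $P$ be a Markov source of finite order, and let $v(w)=c_0\prod_i\theta_{w_i}$ with $0<\theta_a<1$. By the Perron--Frobenius theorem, up to factors bounded in $n$,
$$
\sum_{|w|=n}\phi(w)^q\asymp2^{n\Pi(q)},\qquad\sum_{|w|=n}P(w)^2\asymp2^{-nH_2}.
$$
Here $H_2>0$, and $\Pi$ is analytic, convex and strictly decreasing, with $\Pi(t)=0$ and $0<t<1$. Put $\chi=-\Pi'(t)$ and
$$
\rho=\frac{H_2}{2}\left(\frac1{|\Pi(1)|}-\frac1{(1-t)\chi}\right).
$$
By convexity $\rho\ge0$, and by analyticity $\rho>0$ unless $\Pi$ is affine.

\begin{theorem}
For such $P$ and $v$, let $\eps>0$, $\Delta\to0$ and $N\le\Delta^{-\nu-\rho+\eps}$. Then the infimum of $\lambda_N(f,P,M(v),\Delta)$ over all $\ell$ and all FL classifiers $f$ tends to $1$.
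\end{theorem}

\paragraph{Proof of Theorem 2:}
Short words miss a perturbation of long contexts, and long words dilute a perturbation of shorter ones. We show that no length avoids both defects.

Let $n$ exceed the order of $P$. Take real numbers $\mu_w$, $w\in\bfA^n$, with $|\mu_w|\le cv(w)$, and set
$$Q(awb)=P(awb)+\mu_wP(w)\eta(a)\eta(b).$$
Both marginals of length $n+1$ equal $P^{n+1}$. For small $c$ this defines a stationary Markov source of order $n+1$. It lies in $M(v)$ by the argument used for $g_\sigma$, since $1\le P(w)/P(aw)\le C$. Moreover,
\begin{equation}\label{prod}
D(Q\|P)\ge c\sum_wP(w)\mu_w^2,\qquad
\frac{Q(u)}{P(u)}=\prod\Big(1+\mu_w\eta(a)\eta(b)\frac{P(w)}{P(awb)}\Big),
\end{equation}
where the product runs over the subwords $awb$ of $u$ of length $n+2$.

{\it Short words.} Take $\mu_w=cv(w)$, and let $n=\ell_0$ be the largest length for which the bound in (\ref{prod}) is at least $\Delta$. Then $\ell_0\sim\log(1/\Delta)/|\Pi(1)|$. For $\ell\le\ell_0$ we have $Q^\ell=P^\ell$, and the error is at least 1. From now on, $\ell>\ell_0$.

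{\it A second alternative.} Give each $u\in\bfA^j$ the weight $\phi(u)^t$. The total weight is of order 1. By the Chernoff bound and the differentiability of $\Pi$, all but $o(1)$ of it lies on words with $\phi(u)=2^{-j\chi+o(j)}$. With $m=\lceil\sqrt j\rceil$, the words containing $0^m$ have weight at most $Cj\phi(0^m)^t=o(1)$. Marking the remaining words gives a set $T$ of marked words $0^m1u1^m$ of length $n\sim j$, with
$$|T|=2^{nt\chi+o(n)},\qquad y:=\min_T\phi=2^{-n\chi+o(n)}.$$

Since $P$ is Markov, it takes only polynomially many values on $T$. Discard polynomially many words and arrange the others in pairs $w,w'$ with $P(w)=P(w')$. Put $\mu_w=-\mu_{w'}=c\sqrt{y/P(w)}$, and $\mu=0$ off $T$. Choose the largest $j$ for which the bound in (\ref{prod}) is at least $\Delta$. Then
\begin{equation}\label{size}
n\sim\frac{\log(1/\Delta)}{(1-t)\chi},\qquad|T|\,y^2=\Delta^{2\nu+o(1)}.
\end{equation}

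If $\ell\le n+1$, then again $Q^\ell=P^\ell$. If $\ell\ge C\log(1/\Delta)$ with $C$ large, then under either hypothesis all $2N$ words are distinct with probability tending to 1. So assume that $n+2\le\ell\le Cn$.

{\it Dilution.} Write $Q(u)=P(u)(1+\psi(u))$ on $\bfA^\ell$. In a word $u$, any occurrence of a word of $T$ that touches neither end may be replaced by its partner. Occurrences never overlap, so these replacements commute and leave the positions of the occurrences unchanged. They partition $\bfA^\ell$ into orbits $O$ of size at most $2^{\ell/n}\le C$.

All words of $T$ share their first and last $m$ letters, and $m$ eventually exceeds the order of $P$. Hence $P$ is constant on each orbit. A replacement reverses the sign in one factor of (\ref{prod}) and leaves the other factors alone. Hence $\psi$ sums to zero on each orbit.

Let $\pi$ be the permutation of $\bfA^\ell$ obtained by applying, independently on each orbit, a uniformly random set of these replacements. It preserves $P^\ell$. An FL classifier therefore behaves in the same way under $(P^\ell,Q^\ell)$ as under $(P^\ell,Q^\ell\circ\pi)$. Under $(P^\ell)^{\otimes N}$, the likelihood ratio of the mixture $E_\pi(Q^\ell\circ\pi)^{\otimes N}$ has second moment
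\begin{align*}
E_\pi\Big(1+\sum_uP(u)\psi(u)\psi(\pi u)\Big)^N
&\le\prod_OE_\pi\exp\Big(N\sum_{u\in O}P(u)\psi(u)\psi(\pi u)\Big)\\
&\le\exp\Big(CN^2\sum_uP(u)^2\psi(u)^4\Big).
\end{align*}
The last step is Hoeffding's lemma, together with $|O|\le C$: each exponent has mean zero and modulus at most $N\sum_OP\psi^2$.

By (\ref{prod}), $\psi(u)^4\le C\sum\mu_w^4$, summed over the occurrences in $u$. Using (\ref{qb}), (\ref{size}) and $\ell>\ell_0$,
$$
\sum_uP(u)^2\psi(u)^4\le C\ell\,|T|\,y^2\,2^{-(\ell-n)H_2}\le\Delta^{2\nu+2\rho+o(1)}.
$$
The second moment thus tends to 1, and the total variation distance tends to 0.
\qed

\subsection*{A variable-length (VL) universal classifier}

Condition B) gives no rate of mixing, so it is not evident that word frequencies converge at nearly the usual speed throughout $M$. The next lemma shows that they do. Its idea comes from the theory of Gaussian processes with finite information between past and future [16].

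\begin{lemma}
Let $P\in M$, $F:\bfA^n\to\mathbb R$ and $\xi_i=F(X_{(i-1)n+1}^{in})$. With $C$ depending only on $\kappa$,
$$\Var(\xi_1+\dots+\xi_m)\le m\,e^{C\sqrt{1+\ln m}}\,\Var\xi_1 .$$
\end{lemma}

\paragraph{Proof:}
Assume that $\Var\xi_1=1$. By (\ref{qb}), the joint law of two adjacent groups of the $\xi_i$ has a density in $[1/\kappa,\kappa]$ with respect to the product of its marginals. It contains that product with weight $1/\kappa$, so any correlation between the groups is at most $1-1/\kappa$. In particular, the covariance matrix $\Sigma_j$ of $\xi_1^j$ is nonsingular for every $j$.

Let $r_1,\dots,r_m$ be the canonical correlations of $\xi_1^m$ and $\xi_{m+1}^{2m}$. They are coefficients of the density in an orthonormal system, so Bessel's inequality gives $\sum r_i^2\le\kappa$. Since $1-r_i^2\ge1/\kappa$,
$$\frac{\det\Sigma_{2m}}{(\det\Sigma_m)^2}=\prod_i(1-r_i^2)\ge e^{-\kappa^2}.$$

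We use two standard facts about the partial autocorrelations $\alpha_1,\alpha_2,\dots$ (see [17, Chapter 1]). First, $\det\Sigma_j=\prod_{k<j}(1-\alpha_k^2)^{j-k}$. Second, the covariances up to lag $m$ are the Fourier coefficients of
$$\prod_{k\le m}(1-\alpha_k^2)\big/|\Phi_m(z)|^2,\qquad|z|=1,$$
where $\Phi_0=1$ and $\Phi_k(z)=z\Phi_{k-1}(z)-\alpha_kz^{k-1}\Phi_{k-1}(1/z)$.

By the first fact, the ratio of determinants equals $\prod_{k<2m}(1-\alpha_k^2)^{\min(k,2m-k)}$. Thus $\sum_{k\le m}k\alpha_k^2\le\kappa^2$ and $1-\alpha_k^2\ge e^{-\kappa^2}$. On the unit circle $|\Phi_k|\ge(1-|\alpha_k|)|\Phi_{k-1}|$. By the second fact and Cauchy--Schwarz,
$$
\|\Sigma_m\|\le\prod_{k\le m}\frac{1+|\alpha_k|}{1-|\alpha_k|}
\le\exp\Big(C\sum_{k\le m}|\alpha_k|\Big)\le e^{C\sqrt{1+\ln m}} .
$$
\qed

Given a code $L$, write $\omega(w)=2^{-L(w)/2}$, and put
$$n_1=\lceil\log N\log\log N\rceil,\qquad k=\lceil\sqrt{\log N}\,\rceil,\qquad\Gamma=2^{(\log N)^{2/3}}.$$
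The classifier $f_L$ works as follows.
\begin{enumerate}
\item Cut each sequence into three parts of length $\lfloor N/3\rfloor$, numbered $0,1,2$. For $|w|\le n_1$, let $\hat P_j(w)$ and $\hat Q_j(w)$ be the frequencies of $w$ among the consecutive disjoint $|w|$-blocks of part $j$ of $\bfX$ and of $\bfY$.
\item Cut $w$ into pieces of length $k$, the last possibly shorter. Let $\tilde P(w)$ be the product of $\hat P_0$ over these pieces. Put
$$W(w)=\frac{\omega(w)}{\tilde P(w)+\omega(w)/N},$$
with $W(w)=0$ if $\omega(w)=0$.
\item Answer 1 if and only if, for some $n\le n_1$,
$$Z_n:=N\sum_{|w|=n}W(w)\big(\hat P_1(w)-\hat Q_1(w)\big)\big(\hat P_2(w)-\hat Q_2(w)\big)>\Gamma .$$
\end{enumerate}
No parameter of the class is used. Only words that occur in the data contribute, so with the Lempel--Ziv code the running time is $N(\log N)^{O(1)}$.

\begin{theorem}
As $N\to\infty$, uniformly over all codes $L$ and all $P,Q\in M$,
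$$
\Pr\nolimits_{P,P}[f_L=1]\to0,\qquad\text{and}\qquad
\Pr\nolimits_{P,Q}[f_L=0]\to0\ \text{ if }\ N D_L(P,Q)\ge\Gamma^2 .
$$
\end{theorem}

\paragraph{Proof of Theorem 3:}
By (\ref{qb}), the joint law of the six parts is at most $\kappa^4$ times the product of their laws. We may therefore treat them as independent. By Lemma 4 there is $V=\Gamma^{o(1)}$ such that, for $n\le n_1$ and every $F$ on $\bfA^n$,
\begin{equation}\label{cov}
\Var\sum_wF(w)\hat P_j(w)\le\frac VN\sum_wP(w)F(w)^2,
\end{equation}
and likewise for $Q$.

There are $N^{o(1)}$ words of length at most $k$, each of probability at least $N^{-o(1)}$. By Chebyshev's inequality, with probability tending to 1, $\hat P_0$ is within a factor 2 of $P$ on all of them. Fix such a part 0. By (\ref{qb}),
$$U^{-1}P\le\tilde P\le UP,\qquad U=(2\kappa)^{n_1/k+1}=\Gamma^{o(1)}.$$

Fix $n$, and let sums run over $\bfA^n$. Put $d=P-Q$ and $\bar Z_n=EZ_n=N\sum Wd^2$. Since $WP\le U\omega$, $W\le N$ and $\sum\omega^2\le1$,
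$$B^2:=\sum W^2(P+Q)^2\le\sum W^2(8P^2+2d^2)\le8U^2+2\bar Z_n .$$
Write $\hat P_j-\hat Q_j=d+e_j$. Then $Z_n-\bar Z_n$ is the sum of the uncorrelated terms $N\sum Wde_1$, $N\sum Wde_2$ and $N\sum We_1e_2$. Apply (\ref{cov}) once to each of the first two, and twice to the third. This gives
$$\Var Z_n\le2NV\sum W^2d^2(P+Q)+V^2B^2\le2V\bar Z_nB+V^2B^2 .$$

If $P=Q$, the probability of answering 1 is at most $8n_1U^2V^2/\Gamma^2\to0$. If $\bar Z_n\ge2\Gamma$ for some $n$, then $B^2\le4\bar Z_n$ for large $N$, and
$$\Var Z_n/\bar Z_n^2\le4V/\sqrt{\bar Z_n}+4V^2/\bar Z_n\to0 .$$
In that case the answer is 1 with probability tending to 1.

It remains to find such an $n$. Note that $h\le P+Q$ and $d^2\ge(P+Q)h$. The words with $P+Q<\omega/N$ contribute at most $1/N$ to $D_L$. By Cauchy--Schwarz, the words longer than $n_1$ contribute at most $(4\sum_{n>n_1}(1-\delta)^n)^{1/2}\le1/N$. Every other word satisfies $Wd^2\ge\omega h/(U+1)$. Hence some $n\le n_1$ has
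$$\bar Z_n\ge\frac{\Gamma^2-2}{n_1(U+1)}\ge2\Gamma .$$
\qed

We can now match both parts of Theorem 1.

\begin{theorem}
Let $\eps>0$ and $\Delta\to0$.

(a) For every profile $v$ there is a code $L$, depending on $v$ alone, such that for every $P$ and a suitable constant $C$,
$$N\ge N_0(\Delta/C)^{1+\eps}\quad\Longrightarrow\quad\lambda_N(f_L,P,M(v),\Delta)\to0 .$$

(b) Let $L$ be any universal code. For every submultiplicative $v$ and every $P$,
$$N\ge\Delta^{-\nu-\eps}\quad\Longrightarrow\quad\lambda_N(f_L,P,M(v),\Delta)\to0 .$$

(c) For the same code and every class $M$, there is $C$ such that $N\ge2^{C/\Delta}$ implies $\sup_{P\in M}\lambda_N(f_L,P,M,\Delta)\to0$.
\end{theorem}

\paragraph{Proof of Theorem 4:}
We first show that, for every context set $S$ and every $Q\in M(v)$,
\begin{equation}\label{bias}
D(Q\|P)\le C_1\sum_{s\in S}\phi(s)+C_1\sum_{s\in S,\,a\in\bfA}h(sa).
\end{equation}
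On pasts ending in $s$, the transition functions are within $v(s)$ of $Q(a|s)$ and $P(a|s)$, respectively. By Lemma 1(iii),
$$D(Q\|P)\le C\sum_sQ(s)\Big[v(s)^2+\sum_a\big(\sqrt{Q(a|s)}-\sqrt{P(a|s)}\big)^2\Big].$$
Now (\ref{bias}) follows from $Q(s)\le2P(s)+2h(s)$, from $h(s)\le\sum_ah(sa)$, and from
$$\sqrt{Q(s)}\,\big|\sqrt{Q(a|s)}-\sqrt{P(a|s)}\big|\le\sqrt{h(sa)}+\sqrt{P(a|s)h(s)} .$$

Put $\Delta'=\Delta/(4C_1)$, $K=K(\Delta')$ and $\tau=\Delta'/K$, and let $S^*$ attain $K$. Replace each word of $S^*$ by its shortest suffix with $\phi\le\tau$, if it has one. The result is a context set $S$ with $\sum_S\phi\le\Delta'+K\tau=2\Delta'$. For small $\Delta$ its words are nonempty, and their proper suffixes have $\phi>\tau$. By (\ref{bias}), $D(Q\|P)\ge\Delta$ implies
$$\sum_{z\in G}h(z)\ge\Delta',\qquad G=\{awb:\ a,b\in\bfA,\ \phi(w)>\tau\}.$$
The words of $G$ have length $O(\log(1/\tau))$. For (a) and (b) it suffices to prove that
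\begin{equation}\label{len}
\max_{z\in G}L(z)\le\log K+o(\log(1/\tau)).
\end{equation}
Indeed, $1/\tau\le N_0(\Delta')^2$, so (\ref{len}) gives $D_L(P,Q)\ge N_0(\Delta')^{-1-o(1)}$. Theorem 3 then applies, together with Lemma 3 in case (b).

(a) List as $r_1,r_2,\dots$ all functions from some $\bfA^k$ to the rationals in $(0,1)$, extended to words as before. For $i,j\ge1$ let
$$G_{ij}=\{awb:\ r_i(w)v(w)^2\ge2^{-j}\}.$$
These sets are finite. Define a code by
$$2^{-L(z)}=\sum_{i,j:\ z\in G_{ij}}\frac1{2^i\,j(j+1)\,|G_{ij}|}.$$

Given a small $\gamma>0$, (\ref{qb}) provides an $i$ with $|\log r_i(w)-\log P(w)|\le\gamma|w|+O(1)$. For small $\tau$ we then have $G\subset G_{ij}$ with $j=(1+O(\gamma))\log(1/\tau)$. The middle words $w$ of $G_{ij}$ have length $O(j)$, and so satisfy $\phi(w)\ge\tau'$, where $\tau'=\tau^{1+O(\gamma)}$.

Among the words of any one length, at most $K$ are proper suffixes of words of $S^*$. The others have a suffix in $S^*$, and their values of $\phi$ add up to at most $\Delta'$. Therefore
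$$|G_{ij}|\le Cj(K+\Delta'/\tau')\le K\tau^{-O(\gamma)}.$$
As $\gamma$ is arbitrary, (\ref{len}) follows.

(b) Fix $t<q<1$. Choose $k$ with $\sum_{|u|=k}(C_2\phi(u))^q\le1/2$, and put
$$r(u)=(C_2\phi(u))^q+A^{-k}/2,\qquad u\in\bfA^k.$$
If $z=awb\in G$, all but at most two of the complete pieces of $z$ lie inside $w$. Submultiplicativity gives $r(z)\ge c\,\phi(w)^q\ge c\,\tau^q$. By (\ref{univ}), $L(z)\le(q+o(1))\log(1/\tau)$. By Lemma 3, $\log K=(t+o(1))\log(1/\tau)$. Letting $q$ decrease to $t$ proves (\ref{len}).

(c) Take $n=\lceil(2\log\kappa+1)/\Delta\rceil$. By (\ref{add}) and (\ref{qb}),
$$
1\le D(Q^n\|P^n)\le\sum_{|w|=n}(Q(w)-P(w))\log\frac{Q(w)}{P(w)}
\le2n\log\frac1\delta\,\Big(\sum_{|w|=n}h(w)\Big)^{1/2}.
$$
A universal code has $L(w)\le n\log A+o(n)$ on $\bfA^n$. Hence $D_L(P,Q)\ge A^{-n/2-o(n)}$, and Theorem 3 applies.
\qed

Together, Theorems 2 and 4 answer the second question of [1].

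\begin{corollary}
(a) Let $P$ be a Markov source of finite order and $v(w)=c_0\theta^{|w|}$. FL classifiers attain the optimal exponent $\nu$ if and only if $P$ is uniform and memoryless.

(b) For every $\eps>0$ there are a binary memoryless source and a product profile for which, as $\Delta\to0$, the Lempel--Ziv classifier $f_L$ succeeds with $N=\Delta^{-1-\eps}$, while every FL classifier fails with $N=\Delta^{-2+\eps}$.
\end{corollary}

\paragraph{Proof:}
(a) The function $\Pi(q)-2q\log\theta$ equals $\log A$ at $q=0$ and vanishes at $q=1$, where its slope is minus the entropy rate of $P$. It can be affine only if that entropy rate is $\log A$. In every other case $\rho>0$, and Theorem 2 applies.

If $P$ is uniform and memoryless, use (\ref{bias}) with $S=\bfA^{\ell-1}$ and the least $\ell$ such that $c_0^2\theta^{2(\ell-1)}\le\Delta/(2C_1)$. Then $A^{\ell/2}/\Delta=\Delta^{-\nu+o(1)}$. Take the uniform code on $\bfA^\ell$ and $\tilde P=P$, and compute $Z_\ell$ from two halves of each sample. The weights are constant, so this is an FL classifier, and the proof of Theorem 3 applies to it.

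(b) Write $\phi_a=P(a)\theta_a^2$, and let $\theta_1\to0$. Then $t\to0$, $\nu\to1$ and $|\Pi(1)|\to\log(1/\phi_0)$. The product $t\chi$ is the binary entropy of $\phi_0^t=1-\Theta(t)$, so $\chi\to\infty$. Hence $\rho\to H_2/(2\log(1/\phi_0))$. This limit tends to 1 as $\theta_0\to1$ and then $P(0)\to1$. Apply Theorems 2 and 4(b).
\qed

Theorem 2 is a lower bound. We have not determined the exact exponent of FL classifiers when $\rho>0$, nor the constant in $2^{\Theta(1/\Delta)}$.

\begin{thebibliography}{99}

\bibitem{1} J. Ziv, ``On the optimality of universal classifiers for finite-length individual test sequences,'' arXiv:0909.4233.

\bibitem{2} A. D. Wyner and J. Ziv, ``Classification with finite memory,'' {\it IEEE Trans. Inform. Theory}, vol.~42, 1996.

\bibitem{3} J. Ziv and N. Merhav, ``A measure of relative entropy between individual sequences with application to universal classification,'' {\it IEEE Trans. Inform. Theory}, vol.~39, 1993.

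\bibitem{4} J. Ziv and A. Lempel, ``Compression of individual sequences via variable-rate coding,'' {\it IEEE Trans. Inform. Theory}, vol.~24, 1978.

\bibitem{5} W. Doeblin and R. Fortet, ``Sur des cha\^{\i}nes \`a liaisons compl\`etes,'' {\it Bull. Soc. Math. France}, vol.~65, 1937.

\bibitem{6} X. Bressaud, R. Fern\'andez and A. Galves, ``Decay of correlations for non H\"olderian dynamics. A coupling approach,'' {\it Electron. J. Probab.}, vol.~4, 1999.

\bibitem{7} B. Ryabko and J. Astola, ``Universal codes as a basis for time series testing,'' arXiv:cs/0602084.

\bibitem{8} D. Ryabko and B. Ryabko, ``Nonparametric statistical inference for ergodic processes,'' arXiv:0804.0510.

\bibitem{9} G. Wolfer and A. Kontorovich, ``Minimax testing of identity to a reference ergodic Markov chain,'' arXiv:1902.00080.

\bibitem{10} T. Gagie, ``Bounds from a card trick,'' arXiv:1011.4609.

\bibitem{11} S. Balakrishnan and L. Wasserman, ``Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates,'' {\it Ann. Statist.}, vol.~47, 2019.

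\bibitem{12} S.-O. Chan, I. Diakonikolas, G. Valiant and P. Valiant, ``Optimal algorithms for testing closeness of discrete distributions,'' arXiv:1308.3946.

\bibitem{13} J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, S. Pan and A. Suresh, ``Competitive classification and closeness testing,'' {\it Proc. 25th Conference on Learning Theory}, 2012.

\bibitem{14} Yu. I. Ingster and I. A. Suslina, {\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, Springer, 2003.

\bibitem{15} E. N. Gilbert, ``Synchronization of binary messages,'' {\it IRE Trans. Inform. Theory}, vol.~6, 1960.

\bibitem{16} I. A. Ibragimov and Yu. A. Rozanov, {\it Gaussian Random Processes}, Springer, 1978.

\bibitem{17} B. Simon, {\it Orthogonal Polynomials on the Unit Circle, Part 1}, American Mathematical Society, 2005.

\end{thebibliography}

\end{document}
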